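\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Causal Inference With Gaussian Negative Controls:\\ Rigid Bridge Functions and Quantized Minimax Rates}
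\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference with negative controls rests on the existence of bridge functions, which is usually read as a smoothness condition. We ask which treatment mechanisms admit an action bridge function. Consider the average effect of a binary treatment, a continuous confounder, and a linear proxy whose noise has a Gaussian component. We show that the answer is then a parametric family: the log-odds of treatment must be a polynomial of degree at most two in the confounder. If the bridge function is bounded, there is no unmeasured confounding at all, and we find the sharp decay condition on the characteristic function of the noise for this conclusion. We then determine the statistical cost of leaving the parametric family. With Gaussian proxies of a bounded confounder and an outcome bridge function of bounded norm, the minimax exponent of the average treatment effect is $\frac14+\frac{1}{2\max(d,2)}$. Here $d$ is the degree of the log-odds, and $d=\infty$ if it is not a polynomial. Thus only the exponents $\frac12,\frac5{12},\frac38,\frac7{20},\dots$ and their limit $\frac14$ occur, whereas a single counterfactual mean can have any exponent in $[\frac14,\frac12]$. The lower bounds hold even if the joint law of the confounder, treatment and proxies is known. A minimax estimator with Hermite features attains the exponents without this knowledge.
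\end{abstract}

\section{Introduction}\label{sec:intro}

Observational studies rarely measure every common cause of a treatment $A$ and an outcome $Y$. Negative controls offer a way to proceed when a confounder $U$ is missing \citep{miao2018,cui2024}. One observes two proxies $Z$ and $W$ of the confounder. The outcome regression and the inverse propensity score, which depend on $U$, are then replaced by functions of the proxies that have the right conditional means. These are the \emph{outcome bridge function} $h_0$ and the \emph{action bridge function} $q_0$.

Much of the theory depends on the existence of these two functions. \citet{kallus2021} show that it can replace completeness as the identifying assumption, and they derive convergence rates when $h_0$ and $q_0$ lie in bounded function classes. Later work on inference relaxes other conditions but still needs a solution to the equation for $q_0$ \citep{bennett2022,bennett2023,zhang2023}. Existence is typically supported by linear examples and by Picard's criterion, which asks that the inverse propensity score be smooth relative to the proxy. This suggests a large nonparametric model, dense in the set of all treatment mechanisms.

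For the average treatment effect (ATE), this picture fails in the most familiar case, that of linear proxies with Gaussian noise. The ATE needs a bridge function in each arm, and the two inverse propensity scores are tied by the identity
\begin{equation}\label{eq:unit}
\left(\frac1{f(0\mid u)}-1\right)\left(\frac1{f(1\mid u)}-1\right)=1.
\end{equation}
If both bridge equations are solvable, Gaussian smoothing makes each factor an entire function of $u$ of finite order. The identity then forbids complex zeros, and a zero-free entire function of finite order is the exponential of a polynomial. We show that this obstruction also determines the best rate at which the ATE can be estimated, by any method.

We obtain the following results.
\begin{itemize}
\item We characterize the treatment mechanisms that admit an action bridge function under Gaussian proxy noise (Theorem~\ref{thm:gauss}). The log-odds must be at most quadratic in $U$, with curvature below the Fisher information that $Z$ carries about $U$. Necessity holds whenever the noise has a Gaussian component, however small.
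\item We show that a \emph{bounded} action bridge function rules out unmeasured confounding if the characteristic function of the noise decays faster than $\exp(-L|t|\log|t|)$ for every $L$. If it is bounded below by one such function, a dense set of treatment mechanisms has bounded bridge functions (Theorem~\ref{thm:bounded}).
\item For Gaussian proxies of a bounded confounder, we find the minimax exponent for \emph{every} propensity score with strict overlap, assuming only that an outcome bridge function exists (Theorems~\ref{thm:arm} and~\ref{thm:ate}). For the ATE the possible exponents form a discrete sequence, and every non-polynomial log-odds, such as probit, has exponent exactly $1/4$. One estimator attains all of these exponents.
\end{itemize}

Section~\ref{sec:setup} gives the setup and Section~\ref{sec:exist} studies existence. Section~\ref{sec:est} defines the estimator and summarizes the theory, and Section~\ref{sec:rates} states the rates. Section~\ref{sec:lit} discusses earlier work. Appendix~\ref{app:weak} explains the role of the hypotheses, and Appendix~\ref{app:proofs} contains the proofs.

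\section{Setup}\label{sec:setup}

Let $A\in\{0,1\}$ be a treatment, $Y(0),Y(1)$ the potential outcomes, $X$ a vector of covariates and $U\in\R^p$ an unmeasured confounder. The negative control action is $Z\in\R^{p_z}$ and the negative control outcome is $W\in\R^{p_w}$. We observe $n$ independent copies of $(Z,X,W,A,Y)$. The targets are the counterfactual means and the ATE,
\[
J_a=\E[Y(a)],\qquad J=J_1-J_0 .
\]
Write $f(a\mid u,x)=\mathbb P(A=a\mid U=u,X=x)$.

\begin{assumption}[Negative controls]\label{as:nc}
$Y=Y(A)$, and for $a=0,1$ we have $(A,Z)\perp(Y(a),W)\mid U,X$ and $f(a\mid U,X)>0$ almost surely.
\end{assumption}

\begin{assumption}[Linear proxy of a continuous confounder]\label{as:lin}
The conditional law of $U$ given $X$ has a Lebesgue density, and
\[
Z=\alpha_ZU+b_Z(A,X)+\epsilon_Z,\qquad \epsilon_Z\perp(A,U,X),
\]
for a matrix $\alpha_Z$ and a measurable function $b_Z$.
\end{assumption}

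Both assumptions are in force throughout. The second contains the equation for $Z$ in the linear model of \citet[Example~4]{kallus2021}. It puts no restriction on the propensity score or on the rank of $\alpha_Z$. We describe the treatment mechanism by its \emph{log-odds}
\[
\ell(u,x)=\log\frac{f(1\mid u,x)}{f(0\mid u,x)},\qquad\text{so that}\qquad
\frac1{f(0\mid u,x)}=1+e^{\ell(u,x)},\quad \frac1{f(1\mid u,x)}=1+e^{-\ell(u,x)} .
\]

\begin{definition}[Bridge functions]
The sets of outcome and action bridge functions for the ATE are
\begin{align*}
\Hb_0&=\{h\in L_2(W,A,X):\ \E[h(W,A,X)\mid A,U,X]=\E[Y\mid A,U,X]\},\\
\Qb_0&=\{q\in L_2(Z,A,X):\ \E[q(Z,A,X)\mid A,U,X]=1/f(A\mid U,X)\}.
\end{align*}
The observed-data set $\Qb_0^{\obs}$ is defined like $\Qb_0$ with $W$ in place of $U$.
\end{definition}

\paragraph*{Notation}
We write $I_a=\mathbb I[A=a]$ and use $\E_n$ for the sample average. The Euclidean norm of a real or complex vector is $|\cdot|$, and the $L_r$ norm of a random variable is $\|\cdot\|_r$. In any dimension, $N$ is a standard normal vector, $\gamma$ is its law, $\|g\|_\gamma=\|g(N)\|_2$, and $\Pc_j$ is the space of real polynomials of total degree at most $j$. The Hermite polynomials $H_\nu$ are indexed by multi-indices $\nu$ of total degree $|\nu|$ and are orthonormal in $L_2(\gamma)$.

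\section{Existence of Action Bridge Functions}\label{sec:exist}

\subsection{Square-Integrable Bridge Functions}

\begin{theorem}[Rigidity under Gaussian noise]\label{thm:gauss}
Suppose $\epsilon_Z=\xi+\xi'$, where $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\xi'$ is any random vector independent of $\xi$. Put $S=\Sigma^{-1/2}\alpha_Z$.
\begin{enumerate}
\item If $\Qb_0\ne\emptyset$, then for almost every $x$ there are $c(x)\in\R$, $\beta(x)\in\R^{p_z}$ and a symmetric matrix $M(x)$ with $\|M(x)\|_{\op}<1$ such that, almost surely given $X=x$,
\begin{equation}\label{eq:quad}
\ell(U,x)=c(x)+\beta(x)^\top SU+\tfrac12(SU)^\top M(x)\,SU .
\end{equation}
\item Conversely, suppose that $\xi'=0$, that $U$ is bounded, and that \eqref{eq:quad} holds with bounded measurable coefficients and $\sup_x\|M(x)\|_{\op}<1$. Then there is $q_0\in\Qb_0$ for which $\E[q_0^2\mid A,U,X]$ is bounded.
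\end{enumerate}
\end{theorem}

When $\alpha_Z$ has full column rank, the condition on $M$ says that
\begin{equation}\label{eq:curv}
-\alpha_Z^\top\Sigma^{-1}\alpha_Z\ \prec\ \nabla_u^2\ell\ \prec\ \alpha_Z^\top\Sigma^{-1}\alpha_Z .
\end{equation}
Adding Gaussian proxies, or making them more accurate, widens this interval. It never admits a cubic term. Under Gaussian noise, therefore, assuming $\Qb_0\ne\emptyset$ commits the analyst to a correctly specified logistic regression on $U$ and its pairwise products.

\begin{example}[Logistic and probit treatments]\label{ex:probit}
In the Gaussian simulation designs of \citet{cui2024} and \citet{kallus2021}, $U$ is normal within each arm with a common covariance, so $\ell$ is affine in $u$. Theorem~\ref{thm:gauss} shows that such designs are close to the only ones possible. By contrast, let $p=1$ and $f(1\mid u)=\Phi(u)$. The log-odds is real analytic and grows like $u|u|/2$, so it agrees with no polynomial on a set of positive measure. Hence $\Qb_0=\emptyset$.
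\end{example}

\begin{remark}[Observed-data bridge functions]\label{rem:obs}
Both identification strategies of \citet[Section~3.3]{kallus2021} require $\Qb_0^{\obs}\ne\emptyset$. This is no weaker than $\Qb_0\neq\emptyset$ when $W$ is a complete proxy. Suppose $W=\alpha_WU+b_W(X)+\epsilon_W$, where $\alpha_W$ has full column rank, $\epsilon_W\perp(U,X)$, and the characteristic function of $\epsilon_W$ is nonzero on a dense set. For $q\in\Qb_0^{\obs}$, the function $g=\E[I_aq-1\mid U,X]$ satisfies $\E[g\mid W,X]=0$ by Assumption~\ref{as:nc}. Then $\E[g\exp(it^\top\alpha_WU)\mid X]=0$ for all $t$. So $g=0$ and $q\in\Qb_0$.
\end{remark}

\subsection{Bounded Bridge Functions}

Empirical process arguments often assume that $q_0$ is bounded, as in the rate and normality results of \citet[Sections~5--7]{kallus2021}. The next theorem treats this assumption for general noise. Let $\varphi(t)=\E\exp(it^\top\epsilon_Z)$.

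\begin{theorem}[A threshold for bounded bridge functions]\label{thm:bounded}
\leavevmode
\begin{enumerate}
\item Suppose $\E|\epsilon_Z|<\infty$ and
\[
\frac{-\log|\varphi(t)|}{|t|\log|t|}\to\infty\qquad\text{as }|t|\to\infty .
\]
If $\Qb_0$ contains a bounded function, then $A\perp U\mid X$, and hence $A\perp Y(a)\mid X$.
\item Suppose $|\varphi(t)|\ge c\exp\{-L|t|\log(2+|t|)\}$ for some $c,L>0$ and all $t$. Suppose also that there are no covariates, $U$ has compact support $\Uc$, and $\alpha_Z$ has full column rank. Then the log-odds for which $\Qb_0$ contains a bounded function include a uniformly dense subset of the continuous functions on $\Uc$.
\end{enumerate}
\end{theorem}

Statement 1 covers every integrable noise with a nondegenerate Gaussian component, as well as isotropic stable noise of index greater than one. For such proxies, an ATE guarantee that assumes a bounded $q_0$ applies only when adjustment for $X$ alone is already valid. Statement 2 covers Laplace, logistic and Cauchy noise.

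\section{Minimax Estimation Without an Action Bridge Function}\label{sec:est}

\subsection{The Model and Its Minimax Risk}

Since $q_0$ exists only exceptionally, we now drop it from the assumptions and keep only $h_0$. We call the law of $(U,A,Z,W)$ the \emph{design}.

\begin{assumption}[Gaussian design]\label{as:design}
There are no covariates, $U$ has compact support $\Uc$, and $\ell$ is bounded. The proxies are
\[
Z=\alpha_ZU+b_Z(A)+\epsilon_Z,\qquad W=\alpha_WU+b_W+\epsilon_W .
\]
The matrices $\alpha_Z,\alpha_W$ have full column rank. The noises are centered normal with positive definite covariances, and $\epsilon_Z$, $\epsilon_W$ and $(A,U)$ are independent.
\end{assumption}

Neither the density of $U$ nor $\ell$ has to be continuous. The proxies may have more coordinates than $U$, in which case bridge functions are nonunique.

Fix a design. Let $\Mc$ be the set of all laws with this design that satisfy Assumption~\ref{as:nc}, have $\E Y(a)^2\le1$, and admit some $h_0\in\Hb_0$ with $\E h_0(W,a)^2\le1$, for $a=0,1$. The bound $1$ is only a normalization.

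\begin{definition}[Minimax exponent]
For $\theta\in\{J_0,J_1,J\}$, define
\[
R_n(\theta)=\inf_{\hat\theta}\sup_{\Mc}\E|\hat\theta-\theta|,\qquad
\kappa(\theta)=\sup\{t:\ R_n(\theta)=O(n^{-t})\}.
\]
The infimum is over all functions of the observed sample, including those that use the design.
\end{definition}

\subsection{A Minimax Estimator With Hermite Features}

We use the regression estimator without stabilizers of \citet[Section~4.3.1]{kallus2021}, separately in each arm, with the following linear classes. Let $m$ be the least integer with $m!\ge n$, and put $B_n=\{\log(m+2)\}^m$. Since $m\sim\log n/\log\log n$,
\begin{equation}\label{eq:subpoly}
C^m\le B_n=n^{o(1)}\qquad\text{for every fixed $C$ and all large $n$.}
\end{equation}
Let $\phi(z)=(H_\nu(z))_{|\nu|\le m}$ and $\psi(w)=(H_\nu(w))_{|\nu|\le m}$. Take any measurable choice of
\begin{equation}\label{eq:est}
\hat\theta_a\in\argmin_{|\theta|\le B_n}\ \max_{|\beta|\le1}\ \E_n\big[I_a\,\beta^\top\phi(Z)\{Y-\theta^\top\psi(W)\}\big],
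\end{equation}
and set
\[
\hat J_a=\E_n[\hat\theta_a^\top\psi(W)],\qquad \hat J=\hat J_1-\hat J_0 .
\]
Problem \eqref{eq:est} is least squares over a ball, with a number of features polylogarithmic in $n$. It uses no information about the design, not even the dimension of $U$.

\subsection{An Overview of the Estimation Theory}

The exponents are described by the function
\[
\kappa_r=\frac14+\frac1{2\max(r,2)},\qquad r\in[0,\infty].
\]
For one counterfactual mean, $r$ is the order of growth of the inverse propensity score in the complex domain, which can be any nonnegative real number or infinity. For the ATE, identity \eqref{eq:unit} forces $r$ to be an integer or infinite. Table~\ref{tab:summary} combines this with the results of Section~\ref{sec:exist}.

\begin{table}[t]
\centering
\caption{Action bridge functions and rates for the ATE under Assumption~\ref{as:design}. The estimator $\hat J$ attains the exponent in every row.}\label{tab:summary}
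\small
\begin{tabular}{lcccc}
\toprule
Log-odds $\ell$ & Bounded $q_0$ & $\Qb_0\ne\emptyset$ & $R_n(J)=O(n^{-1/2})$ & $\kappa(J)$\\
\midrule
Constant & Yes & Yes & Yes & $1/2$\\
Degree 1, or degree 2 with \eqref{eq:curv} & No & Yes & Yes & $1/2$\\
Degree 2 without \eqref{eq:curv} & No & No & No & $1/2$\\
Degree $d\ge3$ & No & No & No & $1/4+1/(2d)$\\
Not a polynomial & No & No & No & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Minimax Rates Under Gaussian Designs}\label{sec:rates}

Assumption~\ref{as:design} holds throughout this section.

\subsection{Rates for One Counterfactual Mean}

Let $\omega_a(u)=1/f(a\mid u)$.

\begin{definition}[Order of an arm]\label{def:order}
The order $\rho_a$ is the infimum of all $r>0$ such that $\omega_a(U)=F(U)$ almost surely for an entire function $F$ on $\Cx^p$ satisfying
\begin{equation}\label{eq:growth}
|F(\zeta)|\le C\exp(C|\zeta|^r)\qquad\text{for some $C$ and all }\zeta .
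\end{equation}
We set $\rho_a=\infty$ if there is no such $r$.
\end{definition}

\begin{theorem}[Exponent of a counterfactual mean]\label{thm:arm}
For $a=0,1$,
\[
\kappa(J_a)=\kappa_{\rho_a}\qquad\text{and}\qquad \sup_{\Mc}\E|\hat J_a-J_a|\le n^{-\kappa_{\rho_a}+o(1)} .
\]
\end{theorem}

The formula has a simple interpretation. On a bounded set, Gaussian smoothing shrinks a component of degree $j$ by about $(j!)^{-1/2}$. The outcome bridge equation passes through both proxies, so the data resolve the degrees with $j!\le\sqrt n$. The unresolved part of the outcome regression has size $(j!)^{-1/2}=n^{-1/4}$. The unresolved part of $\omega_a$ has size $(j!)^{-1/\rho_a}=n^{-1/(2\rho_a)}$. For $\rho_a\ge2$, the error is the product of the two.

\subsection{Quantized Rates for the Average Treatment Effect}

Let $d$ be the least degree of a polynomial that agrees almost surely with $\ell$, and let $d=\infty$ if there is none.

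\begin{theorem}[Exponent of the ATE]\label{thm:ate}
We have $\max(\rho_0,\rho_1)=d$, and
\[
\kappa(J)=\frac14+\frac1{2\max(d,2)},\qquad \sup_{\Mc}\E|\hat J-J|\le n^{-\kappa(J)+o(1)} .
\]
If $d<\infty$, then $\rho_0=\rho_1=d$ and $R_n(J)=n^{-\kappa(J)+o(1)}$ along the full sequence of sample sizes.
\end{theorem}

The lower bounds in Theorems~\ref{thm:arm} and~\ref{thm:ate} use only laws with $Y\in\{-1,1\}$ and $|h_0|\le1$. The exponents are therefore unchanged if outcomes and outcome bridge functions are required to be bounded. They do not depend on the dimension, the noise levels or the density of $U$.

Theorem~\ref{thm:ate} shows that approximate bridge functions cannot avoid the obstruction in Theorem~\ref{thm:gauss}. If any estimator has risk $O(n^{-1/4-\delta})$ over $\Mc$ for some $\delta>0$, then the log-odds is a polynomial of degree at most $1/(2\delta)$. These polynomials form a finite-dimensional space, which is closed. So whenever the exponent is below $1/4+\delta$, it remains so under all uniformly small changes of $\ell$. The probit treatment of Example~\ref{ex:probit} has $\kappa(J)=1/4$.

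\begin{example}[One arm is not quantized]\label{ex:onearm}
Let $p=1$, fix a real $\rho\ge2$, and take
\[
\omega_1(u)=1+\sum_{k\ge0}\frac{u^{2k}}{\{(2k)!\}^{1/\rho}} .
\]
By the coefficient formula for the order of an entire function \citep[Chapter~2]{boas1954}, $\rho_1=\rho$. Thus $\kappa(J_1)$ takes every value in $(1/4,1/2]$. If $\rho$ is not an integer, Theorem~\ref{thm:ate} forces $\rho_0=\infty$, so $\kappa(J_0)=\kappa(J)=1/4$. Similarly, $f(1\mid u)=1/(2+u^2)$ gives $\kappa(J_1)=1/2$ and $\kappa(J_0)=1/4$. In general, either the two arms have the same exponent or one of them has exponent $1/4$.
\end{example}

\subsection{The Exact Parametric Rate}

Exponents do not separate the second and third rows of Table~\ref{tab:summary}. The next result does.

\begin{theorem}[Parametric rate]\label{thm:rootn}
The following are equivalent: (i) $R_n(J)=O(n^{-1/2})$; (ii) $\Qb_0\neq\emptyset$; (iii) $d\le2$ and \eqref{eq:curv} holds.
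\end{theorem}

The estimator that gives (i) uses the design. For $\hat J$, which does not, we claim only the rate $n^{-1/2+o(1)}$.

\section{Related Literature}\label{sec:lit}

\subsection{Negative Controls}

\citet{miao2018}, \citet{cui2024} and \citet{kallus2021} obtain bridge functions from completeness and Picard's criterion, one arm at a time. \citet{bozkurt2025} follow the same route, and \citet{guo2025} examine sufficient conditions for the outcome bridge equation and its implications. Closed-form action bridge functions for logistic treatments and Gaussian proxies appear in \citet{cui2024} and \citet{cobzaru2022}. These are instances of the converse part of Theorem~\ref{thm:gauss}. We know of no earlier work that studies the restriction imposed by solving both arms at once.

\citet{severini2012} show that root-$n$ estimation of a functional of an instrumental variable regression requires a solution to an adjoint equation, and \citet{zhang2023} carry this over to negative controls. The implication from (i) to (ii) in Theorem~\ref{thm:rootn} is a minimax version of their principle. What is new there is the explicit condition (iii).

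The inference results of \citet{ghassami2022} and \citet{bennett2022,bennett2023} assume that the adjoint equation is solvable. \citet{shen2026} allow least-squares solutions instead. With unrestricted $L_2$ classes, such a solution is exact whenever the functional is identified, as it is under Assumption~\ref{as:design}. By Theorem~\ref{thm:gauss} and Remark~\ref{rem:obs}, these conditions can hold for the ATE in a Gaussian design only in the first two rows of Table~\ref{tab:summary}. Theorem~\ref{thm:ate} gives the optimal exponent for all remaining designs. Its upper bound borrows an idea from the realizability analysis of \citet[Section~5]{kallus2021}, which bounds the error of the functional through the minimax objective without requiring the estimated bridge function to converge.

\subsection{Measurement Error and Functional Estimation}

It is classical that a function of a normal mean has a finite-variance unbiased estimator only if it is entire \citep{bargmann1961,stefanski1989}. \citet{mccaffrey2013} and \citet{lockwood2016} study weighting and matching with covariates measured with error. Their weights solve the action bridge equation with a known error law. The zero-free elements of the Bargmann--Fock space are also known \citep{izuchi2005}. Using Hadamard's theorem to turn the absence of zeros into a Gaussian form goes back to \citet{cramer1936}, and \citet{hudson1974} applies this argument to the Bargmann transform. Theorem~\ref{thm:gauss} uses the same argument, with \eqref{eq:unit} as the reason for the absence of zeros.

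Our lower bounds use the two-point method for linear functionals \citep{donoho1991}. Hermite expansions truncated at degree about $\log n/\log\log n$, and lower bounds from matched moments, are standard for Gaussian mixtures \citep{cai2011,wu2020}. The relation between the order of an entire function and its polynomial approximation error, which we prove in the form needed, is due to S.~N.~Bernstein. \citet{breunig2016} derive minimax rates for functionals of instrumental regressions, treating the regularity of the representer as a free parameter. Theorem~\ref{thm:ate} shows that this parameter is not free for the ATE.

\section{Conclusions and Future Work}\label{sec:conc}

With Gaussian proxies, the existence of an action bridge function for the ATE is a parametric assumption, and its boundedness excludes unmeasured confounding. The ATE can be estimated without it, with an exponent that is at least $1/4$ and is determined by the degree of the log-odds. Targets that involve a single arm, such as the effect on the treated, are free of this rigidity.

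Our rates are asymptotic statements at a fixed design. The $o(1)$ terms decay slowly, so the noise levels will matter at practical sample sizes. The rate theorems also exclude unbounded confounders and covariates, although the necessity statements of Section~\ref{sec:exist} allow both. Rates in those settings, and a characterization for three or more arms, remain open.

\appendix

\section{Some Weaker Conditions That Fail to Ensure Rigidity}\label{app:weak}

In the first three subsections, $U$ is a bounded scalar, there are no covariates, and $Z=U+N$.

\subsection{A Bridge Function in One Arm}

Any continuous $\omega_1>1$ on $\Uc$ is a uniform limit of polynomials that exceed one on $\Uc$. Each of these has a polynomial bridge function, because $\E H_k(u+N)=u^k/\sqrt{k!}$. So the bridge equation of a single arm is solvable for a dense set of propensity scores.

\subsection{Bridge Functions That Are Only Integrable}

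Let $\ell(u)=\sum_\lambda c_\lambda e^{\lambda u}$ be a finite real sum. Such functions are dense in the continuous functions on $\Uc$. Expand $e^{\pm\ell}$ in powers of $\ell$, and replace each exponential $e^{\lambda u}$ that results by $e^{\lambda z-\lambda^2/2}$. Given $U=u$, the $L_1$ norms of the terms sum to at most $\exp(\sum_\lambda|c_\lambda|e^{\lambda u})$. This yields integrable solutions in both arms. By Theorem~\ref{thm:gauss}, they are not both square integrable unless $\ell$ is constant.

\subsection{Three Arms}

For a finite nonempty set $\mathcal K$ of nonnegative integers, let $Q(u)=\prod_{k\in\mathcal K}\{1+u^2/(\pi^2(2k+1)^2)\}$. The zeros of $Q$ are simple and are also zeros of $1+e^u$. Hence
\[
(1+e^u)\{1+Q(u)\},\qquad (1+e^u)\{1+1/Q(u)\},\qquad 1+e^{-u}
\]
are entire functions of exponential type. They are positive on $\R$ and their reciprocals sum to one. The Taylor coefficients $f_k$ of each are $O(C^k/k!)$, so $\sum_kf_k\sqrt{k!}\,H_k$ is a square-integrable bridge function by Lemma~\ref{lem:poly} below. The log-odds between the first two arms is $-\log Q$, which is not a polynomial.

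\subsection{Treatment That Depends Directly on the Proxy}

Assumption~\ref{as:lin} concerns the law of $Z$ \emph{within each arm}. It is not enough for $Z$ to be Gaussian given $(U,X)$. If treatment is assigned from $(Z,X)$ alone, with probabilities bounded away from zero and one, then $1/\mathbb P(A=a\mid Z,X)$ is a bounded action bridge function.

\section{Proofs}\label{app:proofs}

Constants $C$ may change from line to line. They may depend on the design and on parameters declared fixed, but not on $n$, on polynomial degrees, or on the law in $\Mc$.

\subsection{Supporting Lemmas}

We use four classical facts. For (F2) and (F3), see \citet{boas1954}; the multivariate forms follow by restriction to lines.
\begin{itemize}
\item[(F1)] An entire function on $\Cx^D$ that vanishes on a subset of $\R^D$ of positive Lebesgue measure is identically zero.
\item[(F2)] (Borel--Carath\'eodory and Hadamard.) If $G$ is entire on $\Cx$, then
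\[
\max_{|\tau|\le R}|G(\tau)|\le2\max_{|\tau|\le2R}\re G(\tau)+3|G(0)|.
\]
Consequently, a zero-free entire function on $\Cx^D$ that satisfies \eqref{eq:growth} equals $e^G$ for a polynomial $G$ of degree at most $r$.
\item[(F3)] (Paley--Wiener and Bernstein.) A bounded continuous function $F$ on $\R^D$ whose Fourier transform is supported in $\{|t|\le R\}$ extends to an entire function with $|F(v+iy)|\le e^{R|y|}\sup_{\R^D}|F|$. If $G$ is entire on $\Cx$, is bounded on $\R$, and satisfies $|G(\tau)|\le Ce^{R|\tau|}$, then $\sup_\R|G'|\le R\sup_\R|G|$.
\item[(F4)] \citep{brudnyi1973} If $\mathcal C\subset\R^p$ is a convex body, $\Omega\subset\mathcal C$ has positive volume, and $P\in\Pc_j$, then $\sup_{\mathcal C}|P|\le\{4p\operatorname{vol}(\mathcal C)/\operatorname{vol}(\Omega)\}^j\sup_\Omega|P|$.
\end{itemize}

\begin{lemma}[Bargmann transform]\label{lem:barg}
Let $g=\sum_\nu c_\nu H_\nu\in L_2(\gamma)$. Then $F(\zeta)=\sum_\nu c_\nu\zeta^\nu/\sqrt{\nu!}$ is entire, $F(v)=\E g(v+N)$ for real $v$, and $|F(\zeta)|=o(e^{|\zeta|^2/2})$ as $|\zeta|\to\infty$. Moreover, for $j\ge0$,
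\begin{equation}\label{eq:tail}
\Big|\sum_{|\nu|\ge j}c_\nu\frac{\zeta^\nu}{\sqrt{\nu!}}\Big|\le\|g\|_\gamma\,\frac{|\zeta|^j}{\sqrt{j!}}\,e^{|\zeta|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_{|\nu|=k}|\zeta^\nu|^2/\nu!=|\zeta|^{2k}/k!$ and $(j+k)!\ge j!\,k!$. Cauchy--Schwarz then gives \eqref{eq:tail} and locally uniform convergence. The likelihood ratio of $v+N$ with respect to $N$ is $\exp(v^\top y-|v|^2/2)=\sum_\nu H_\nu(y)v^\nu/\sqrt{\nu!}$, which gives $F(v)=\E g(v+N)$. Finally, write $g$ as a polynomial plus a remainder of arbitrarily small norm. The transform of the polynomial is a polynomial, and \eqref{eq:tail} with $j=0$ bounds the transform of the remainder.
\end{proof}

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its monomial coefficients.

\begin{lemma}[Norms of polynomials]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item For a vector $v$ and a square matrix $T$ in fixed bounded sets, and all $g\in\Pc_j$, we have $\|g(v+TN)\|_4\le C^{j+1}\|g\|_\gamma$.
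\item If $U$ is bounded and has a density, then $|P|_1\le C^{j+1}\|P(U)\|_2$ for all $P\in\Pc_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $D$ be the dimension and $N'$ an independent copy of $N$. We use the representation $H_\nu(y)=(\nu!)^{-1/2}\E(y+iN')^\nu$. For $|\nu|=k$ we have $\nu!\ge k!/D^k$. The Gaussian moment bound gives
\[
\big\|(|v|+|TN|+|N'|)^k\big\|_4\le C^k\sqrt{k!},
\]
so $\|H_\nu(v+TN)\|_4\le C^k$. There are at most $(j+1)^D$ indices with $|\nu|\le j$, and each Hermite coefficient of $g$ is at most $\|g\|_\gamma$ in absolute value.

2. Take a cube $\mathcal C$ containing $[-1,1]^p$ and the support of $U$. The set $\{u\in\mathcal C:|P(u)|\le2\|P(U)\|_2\}$ has probability at least $3/4$. By absolute continuity, its volume is bounded below independently of $P$. So (F4) gives $\sup_{\mathcal C}|P|\le C^{j+1}\|P(U)\|_2$. Expand $P$ in products of Chebyshev polynomials. Each coefficient is at most $2^p\sup_{\mathcal C}|P|$ in absolute value. By the three-term recurrence, each product of total degree at most $j$ has $|\cdot|_1\le3^j$.
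\end{proof}

\begin{lemma}[Gaussian proxies]\label{lem:proxy}
Let $U$ have a density and compact support $\Uc$. Let $V=\alpha U+b+\Sigma^{1/2}N$, where $N\perp U$, $\alpha$ has full column rank and $\Sigma$ is positive definite. Put $Kg(u)=\E g(\alpha u+b+\Sigma^{1/2}N)$. For every $j\ge0$ the following hold.
\begin{enumerate}
\item If $\|g(V)\|_2<\infty$, there is $g_j\in\Pc_j$ with $Kg_j\in\Pc_j$ and
\[
\|g_j\|_\gamma\le C^{j+1}\|g(V)\|_2,\qquad \sup_{\Uc}|Kg-Kg_j|\le\frac{C^{j+1}}{\sqrt{j!}}\|g(V)\|_2 .
\]
\item If $P\in\Pc_j$, there is $g\in\Pc_j$ with $Kg=P$ and $\|g\|_\gamma\le C^{j+1}\sqrt{j!}\,\|P(U)\|_2$.
\item If $P\in\Pc_j$, there is a measurable $g^\flat$ with
\[
\sup|g^\flat|\le C^{j+1}\sqrt{j!}\,\|P(U)\|_2,\qquad \sup_{\Uc}|Kg^\flat-P|\le\frac{C^{j+1}}{j!}\|P(U)\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poly}(1), a fixed invertible affine change of variables alters $\|\cdot\|_\gamma$ on $\Pc_j$ by a factor of at most $C^{j+1}$. We may thus assume $b=0$ and $\Sigma=I$.

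1. Choose $u_0\in\Uc$ with $\E g(\alpha u_0+N)^2\le\|g(V)\|_2^2$, and expand $g(\alpha u_0+\cdot)=\sum_\nu c_\nu H_\nu$. Put $g_j(y)=\sum_{|\nu|\le j}c_\nu H_\nu(y-\alpha u_0)$. Lemma~\ref{lem:poly}(1) gives the first bound. Lemma~\ref{lem:barg} at $\zeta=\alpha(u-u_0)$ gives $Kg_j\in\Pc_j$ and the second bound.

2. Let $\alpha^-$ be a left inverse of $\alpha$ and write $P(\alpha^-v)=\sum_{|\nu|\le j}c_\nu v^\nu$. By Lemma~\ref{lem:poly}(2),
\[
\sum_\nu|c_\nu|\le C^j|P|_1\le C^{j+1}\|P(U)\|_2 .
\]
Take $g=\sum_\nu c_\nu\sqrt{\nu!}\,H_\nu$ and use $\nu!\le j!$.

3. For $s\in\Pc_{3j}$, H\"older's inequality gives $\|s(N)\|_2\le\|s(N)\|_1^{1/3}\|s(N)\|_4^{2/3}$. With Lemma~\ref{lem:poly}(1), this yields $\|s\|_\gamma\le C^{j+1}\|s(N)\|_1$. Let $g$ be as in statement 2. The functional $s\mapsto\E[s(N)g(N)]$ on $\Pc_{3j}\subset L_1(\gamma)$ then has norm at most $C^{j+1}\|g\|_\gamma$. By the Hahn--Banach theorem, it is represented by some $g^\flat$ with $\sup|g^\flat|\le C^{j+1}\|g\|_\gamma$. The Hermite coefficients of $g^\flat$ and $g$ agree up to degree $3j$. So \eqref{eq:tail} gives
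\[
\sup_{\Uc}|Kg^\flat-P|\le C^{j+1}\{(3j)!\}^{-1/2}\sup|g^\flat|,
\]
and it remains to use $(3j)!\ge(j!)^3$.
\end{proof}

In the next two lemmas, Assumption~\ref{as:design} holds and an arm $a$ is fixed. Define
\[
\langle g,g'\rangle_a=\E[I_a\,g(U)g'(U)].
\]
The associated norm $\|\cdot\|_a$ is equivalent to the $L_2(U)$ norm, and $\langle g,\omega_a\rangle_a=\E g(U)$. Polynomials are dense because $U$ is bounded. So there is an orthogonal expansion
\[
\omega_a=\sum_{j\ge0}P_j,\qquad P_j\in\Pc_j,\qquad P_j\perp\Pc_{j-1},\qquad t_j:=\|P_j\|_a .
\]

\begin{lemma}[Expansion of the inverse propensity score]\label{lem:exp}
Fix $r\in(0,\infty)$.
\begin{enumerate}
\item Suppose $\omega_a$ agrees almost surely with an entire $F$ satisfying \eqref{eq:growth}. Let $T_j$ be the Taylor polynomial of $F$ of degree $j$ at the origin, with $T_{-1}=0$. Then
\[
\Big(\sum_{k\ge j}t_k^2\Big)^{1/2}\le\|\omega_a-T_{j-1}\|_a\le C^{j+1}(j!)^{-1/r}.
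\]
\item If $r<\rho_a$, then $t_j\ge(j!)^{-1/r}$ for infinitely many $j$.
\item Suppose $r<d<\infty$, and fix $\delta\in(0,1)$. For all large $k$, there is $j\in(k,(1+\delta)k]$ with $t_j\ge(j!)^{-1/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By (F1), $F$ is real on $\R^p$, so $T_{j-1}\in\Pc_{j-1}$. This gives the first inequality. For $k\ge1$, apply Cauchy's estimate with radius $k^{1/r}$ on each line through the origin. It shows that the homogeneous part of $F$ of degree $k$ is at most $C^{k+1}k^{-k/r}\le C^{k+1}(k!)^{-1/r}$ on $\Uc$. Sum over $k\ge j$ using $k!\ge j!\,(k-j)!$.

2. Suppose not. Then $t_j\le C(j!)^{-1/r}$ for all $j$. By Lemma~\ref{lem:poly}(2), for $R\ge1$ and $|\zeta|\le R$,
\[
|P_j(\zeta)|\le C\frac{(CR)^j}{(j!)^{1/r}}
=C2^{-j}\left\{\frac{(2CR)^{rj}}{j!}\right\}^{1/r}\le C2^{-j}\exp\{(2CR)^r/r\}.
\]
So $\sum_jP_j$ converges locally uniformly to an entire function that satisfies \eqref{eq:growth} and agrees almost surely with $\omega_a$. This contradicts $r<\rho_a$.

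3. We have $\omega_a=1+e^{\pm\ell}$. Choose a real unit vector $v$ such that $g(\tau)=\pm\ell(\tau v)=\sum_{l=0}^dg_l\tau^l$ has $g_d\ne0$. Write $e^{g(\tau)}=\sum_{j\ge0}f_j\tau^j$, so that $f_0\neq0$. Differentiating gives
\[
jf_j=\sum_{l=1}^dl\,g_lf_{j-l}\qquad(j\ge d).
\]
Let $k\ge d$, $R=(C_1k)^{1/d}$ and $b_j=|f_j|R^j$. For $d\le j\le k+d$,
\[
d\,|g_d|\,b_{j-d}\le jR^{-d}b_j+\sum_{l=1}^{d-1}l\,|g_l|R^{l-d}b_{j-l}.
\]
If $C_1$ is a large enough constant, the coefficients on the right sum to at most $d|g_d|$. Then $b_{j-d}\le\max(b_{j-d+1},\dots,b_j)$. Downward induction gives $b_0\le\max_{k<j\le k+d}b_j$. Since $k^k\le e^kk!$, it follows that
\begin{equation}\label{eq:coef}
\max_{k<j\le k+d}|f_j|\ge|f_0|R^{-k-d}\ge C^{-k}(k!)^{-1/d}.
\end{equation}

Put $k'=\lfloor(1+\delta)k\rfloor$, which is at least $k+d$ for large $k$. Let $Q=T_{k'}-\sum_{j\le k}P_j\in\Pc_{k'}$. In degrees $k+1,\dots,k+d$, the homogeneous parts of $Q$ are those of $\omega_a$. So $|Q|_1$ is at least the left side of \eqref{eq:coef}. On the other hand, $\omega_a$ satisfies \eqref{eq:growth} with exponent $d$, so statement 1 gives
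\[
\|Q\|_a\le\|T_{k'}-\omega_a\|_a+\Big\|\sum_{j>k'}P_j\Big\|_a+\sum_{k<j\le k'}t_j
\le C^k(k'!)^{-1/d}+k\max_{k<j\le k'}t_j .
\]
Combining these bounds with Lemma~\ref{lem:poly}(2) yields
\[
C^{-k}(k!)^{-1/d}\le(k'!)^{-1/d}+\max_{k<j\le k'}t_j .
\]
As $k'!/k!\ge k^{k'-k}$, the first term on the right is eventually at most half of the left side. So for large $k$, some $j\in(k,k']$ has $t_j\ge C^{-k}(k!)^{-1/d}\ge(k!)^{-1/r}\ge(j!)^{-1/r}$.
\end{proof}

For a bounded function $\sigma(u,w)$, define
\[
\chi(\sigma)=\big\|I_a\,\E[\sigma(U,W)\mid A,Z,W]\big\|_2 .
\]

\begin{lemma}[Two-point bound]\label{lem:two}
Suppose $|\sigma|\le1$ and $\E[\sigma(U,W)\mid U]=\E[h(W)\mid U]$ for some $h$ with $|h|\le1$. If $n\chi(\sigma)^2\le1$, then
\[
\min\{R_n(J_a),R_n(J)\}\ge|\E\sigma(U,W)|/6 .
\]
\end{lemma}

\begin{proof}
Given $(U,A,Z,W)$, let $Y(0)$ and $Y(1)$ be independent random signs. Under the first law both have mean zero. Under the second, $Y(a)$ has mean $\sigma(U,W)$ and $Y(1-a)$ has mean zero. Both laws lie in $\Mc$. Their values of $J_a$ differ by $|\E\sigma|$, and so do their values of $J$.

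The likelihood ratio of one observation is $1+I_aY\,\E[\sigma\mid A,Z,W]$, so its chi-square divergence is $\chi(\sigma)^2$. For $n$ observations the divergence is at most $(1+1/n)^n-1\le e-1$. The total variation distance is therefore at most $\sqrt{e-1}/2<2/3$. By Le Cam's inequality, the two risks of any estimator sum to at least $|\E\sigma|/3$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exist}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textit{First statement.} Fix a Borel version of $q_0\in\Qb_0$. For almost every $x$, there is a set $\Omega$ of full conditional probability given $X=x$ with the following property. For $u\in\Omega$ and both values of $a$, the variable $q_0(\alpha_Zu+b_Z(a,x)+\epsilon_Z,a,x)$ is square integrable with mean $1/f(a\mid u,x)$. By Assumption~\ref{as:lin}, $\Omega$ has positive Lebesgue measure. Fix such an $x$ and a point $u_0\in\Omega$, and put $v_0=Su_0$.

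For almost every $y$, define
\[
g_a(y)=\E\,q_0\big(\Sigma^{1/2}y+b_Z(a,x)+\xi',a,x\big)-1 .
\]
By Jensen's inequality, $g_a(v_0+\cdot)\in L_2(\gamma)$. By Lemma~\ref{lem:barg}, the function $v\mapsto\E g_a(v+N)$ extends to an entire function $F_a$ with
\begin{equation}\label{eq:littleo}
|F_a(v_0+\zeta)|=o(e^{|\zeta|^2/2}).
\end{equation}
For $u\in\Omega$, we have $F_0(Su)=e^{\ell(u,x)}$ and $F_1(Su)=e^{-\ell(u,x)}$. By (F1), $F_0F_1=1$ on the whole complex subspace $S\Cx^p$. Hence $F_0$ has no zeros there. By (F2), on this subspace $F_0=e^G$ and $F_1=e^{-G}$ for a polynomial $G$ of degree at most two. Since $F_0$ is real on $S\R^p$ and positive at $v_0$, we may take $G$ real on $S\R^p$.

Write $G(v)=c+\beta^\top v+\frac12v^\top Mv$, with $M$ symmetric and equal to zero on the orthogonal complement of $S\R^p$. For a unit vector $v\in S\R^p$, apply \eqref{eq:littleo} at $\zeta=\tau v$ and $\zeta=-\tau v$ and add the logarithms. This gives
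\[
(\pm v^\top Mv-1)\tau^2\to-\infty\qquad\text{as }\tau\to\infty,
\]
with the plus sign from $F_0$ and the minus sign from $F_1$. Thus $\|M\|_{\op}<1$.

\textit{Second statement.} For symmetric $M$ with $\|M\|_{\op}<1$, put $\Gamma=(I+M)^{-1}$ and
\[
g_{c,\beta,M}(y)=(\det\Gamma)^{1/2}\exp\Big\{c+\tfrac12y^\top M\Gamma y+\beta^\top\Gamma y-\tfrac12\beta^\top\Gamma\beta\Big\}.
\]
Diagonalizing $M$ and completing the square shows that
\[
\E g_{c,\beta,M}(v+N)=\exp(c+\beta^\top v+\tfrac12v^\top Mv).
\]
Each eigenvalue of $M\Gamma$ has the form $\lambda/(1+\lambda)$ with $|\lambda|<1$, so it is less than $1/2$. Hence $\E g_{c,\beta,M}(v+N)^2$ is finite and continuous in $(v,c,\beta,M)$. With $y=\Sigma^{-1/2}\{z-b_Z(a,x)\}$, set
\[
q_0(z,0,x)=1+g_{c(x),\beta(x),M(x)}(y),\qquad q_0(z,1,x)=1+g_{-c(x),-\beta(x),-M(x)}(y).
\]
This function solves the bridge equation. Its conditional second moment is bounded because $(SU,c,\beta,M)$ stays in a compact subset of the region $\|M\|_{\op}<1$.
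\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
\textit{First statement, Step I: dyadic pieces of the noise density.} Since $\varphi$ is integrable, $\epsilon_Z$ has a density $g$. Take a smooth even function $\varsigma$ that equals one on $\{|t|\le1\}$ and zero on $\{|t|\ge2\}$. Let $\vartheta_0$ have Fourier transform $\varsigma$, and for $k\ge1$ let $\vartheta_k$ have Fourier transform $\varsigma(2^{-k}t)-\varsigma(2^{1-k}t)$. Put $g_k=g*\vartheta_k$. The partial sums of the $\vartheta_k$ form an approximate identity, so $g=\sum_kg_k$ in $L_1(dy)$. For $k\ge1$,
\[
\sup|g_k|\le C2^{kp_z}\sup_{|t|\ge2^{k-1}}|\varphi(t)|,\qquad
\int|y||g_k|\,dy\le\E|\epsilon_Z|\int|\vartheta_k|\,dy+\int|y||\vartheta_k|\,dy\le C .
\]
Splitting the integral at radius $R$ gives $\int|g_k|\le C(R^{p_z}\sup|g_k|+1/R)$. Optimizing over $R$ gives $\int|g_k|\le C(\sup|g_k|)^{1/(p_z+1)}$. The hypothesis on $\varphi$ now implies that, for every $L\ge1$,
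\begin{equation}\label{eq:dyadic}
\int|g_k|\,dy\le C_L\exp(-Lk2^k)\qquad(k\ge0).
\end{equation}

\textit{Step II: growth in the complex domain.} For a bounded function $q$, write
\[
F(v)=\E q(v+\epsilon_Z)=\sum_{k\ge0}\int q(v+y)g_k(y)\,dy .
\]
The Fourier transform of the $k$th summand is supported in $\{|t|\le2^{k+1}\}$. By (F3) and \eqref{eq:dyadic}, $F$ extends to an entire function with
\[
|F(v+iy)|\le C_L\sum_{k\ge0}\exp\{2^k(2|y|-Lk)\}.
\]
The terms with $k>2|y|/L+1$ sum to at most $\sum_k\exp(-2^k)$. There are at most $2|y|/L+2$ other terms, and each is at most $\exp(4|y|\,2^{2|y|/L})$. Since $L$ is arbitrary, for every $\eta>0$,
\begin{equation}\label{eq:doubleexp}
\log|F(v+iy)|\le C_\eta e^{\eta|y|}.
\end{equation}

\textit{Step III: the log-odds is constant.} Truncate $q_0$ so that it is bounded everywhere, and fix $x$, $\Omega$ and $u_0$ as in the proof of Theorem~\ref{thm:gauss}. Apply Step II to $q_0(\cdot+b_Z(a,x),a,x)-1$ to obtain $F_a$. By (F1), $F_0(\alpha_Z\zeta)F_1(\alpha_Z\zeta)=1$ for all $\zeta\in\Cx^p$. For $u\in\Omega$, we can therefore write
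\[
F_0\big(\alpha_Z\{u_0+\tau(u-u_0)\}\big)=e^{G(\tau)},\qquad\tau\in\Cx,
\]
with $G$ entire and real on $\R$. Applying \eqref{eq:doubleexp} to both $F_0$ and $F_1$ gives $|\re G(\tau)|\le C_\eta e^{\eta|\im\tau|}$ for every $\eta>0$. So $G$ is bounded on $\R$, and $|G(\tau)|\le C_\eta e^{2\eta|\tau|}$ by (F2). By (F3), $\sup_\R|G'|\le2\eta\sup_\R|G|$ for every $\eta>0$. Hence $G$ is constant and $\ell(u,x)=\ell(u_0,x)$.

This proves $A\perp U\mid X$. Together with $A\perp Y(a)\mid U,X$, it gives $A\perp Y(a)\mid X$.

\textit{Second statement.} Put $\eta=\min\{1,1/(2L)\}$. Let $G(v)=\sum_\lambda c_\lambda e^{i\lambda^\top v}$ be a real-valued finite sum with all $|\lambda|\le\eta$, and take $\ell(u)=G(\alpha_Zu)$. Up to a constant factor, each monomial in $v$ is a locally uniform limit of finite differences of $\lambda\mapsto e^{i\lambda^\top v}$ at the origin. Since $\alpha_Z$ is injective, the Weierstrass theorem shows that these $\ell$ are dense.

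Write $G(v)^k=\sum_\lambda c_{k,\lambda}e^{i\lambda^\top v}$. Here $|\lambda|\le k\eta$ and $\sum_\lambda|c_{k,\lambda}|\le C^k$. At these frequencies, $1/|\varphi(\lambda)|\le c^{-1}(2+k)^{k/2}$. Therefore the series
\[
q_\pm(y)=1+\re\sum_{k\ge0}\frac{(\pm1)^k}{k!}\sum_\lambda\frac{c_{k,\lambda}}{\varphi(\lambda)}e^{i\lambda^\top y}
\]
converge absolutely and uniformly. They are bounded and satisfy $\E q_\pm(v+\epsilon_Z)=1+e^{\pm G(v)}$. Take $q_0(z,0)=q_+(z-b_Z(0))$ and $q_0(z,1)=q_-(z-b_Z(1))$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

For a fixed arm $a$, let $K_W$, $K_Z$ and $K_{ZW}$ be the operators of Lemma~\ref{lem:proxy} for the proxies $W$, $Z_a=\alpha_ZU+b_Z(a)+\epsilon_Z$ and $(Z_a,W)$. Norms and inner products of estimated functions are taken with the sample held fixed.

\begin{proof}[Proof of Theorem~\ref{thm:arm}]
Steps I and II prove the upper bound, and Steps III and IV prove the lower bound.

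\textit{Step I: the fitted moments are small.} Fix a law in $\Mc$ and write $h_0$ for $h_0(\cdot,a)$. By Assumption~\ref{as:nc}, $K_Wh_0(U)=\E[Y(a)\mid U]$, and
\[
\Psi(\theta):=\E\big[I_a\phi(Z)\{Y-\theta^\top\psi(W)\}\big]
=\E\big[I_a\phi(Z)\,K_W(h_0-\theta^\top\psi)(U)\big].
\]
Let $\Psi_n$ be the sample version of the first expression. Then $\hat\theta_a$ minimizes $|\Psi_n|$ over the ball of radius $B_n$.

By Lemma~\ref{lem:poly}(1), $\E[I_a|\phi(Z)|^2\mid U]$ and $\E|\psi(W)|^2$ are at most $C^{m+1}$. By conditional independence given $U$, the same kind of bound holds for $\E[I_a|\phi(Z)|^2Y^2]$ and $\E[I_a|\phi(Z)|^2|\psi(W)|^2]$. So $\Xi=\sup_{|\theta|\le B_n}|\Psi_n(\theta)-\Psi(\theta)|$ satisfies
\[
\E\,\Xi\le C^{m+1}(1+B_n)n^{-1/2}=n^{-1/2+o(1)} .
\]

Let $h_m=\theta_m^\top\psi$ be the approximation of $h_0$ given by Lemma~\ref{lem:proxy}(1). By \eqref{eq:subpoly}, $|\theta_m|\le C^{m+1}\le B_n$ for large $n$. Since $m!\ge n$,
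\begin{equation}\label{eq:hm}
\sup_{\Uc}|K_W(h_0-h_m)|\le C^{m+1}n^{-1/2},\qquad\text{and hence}\qquad|\Psi(\theta_m)|\le C^{m+1}n^{-1/2}.
\end{equation}
The definition of $\hat\theta_a$ gives $|\Psi(\hat\theta_a)|\le|\Psi(\theta_m)|+2\Xi$. Therefore $\Lambda=|\Psi(\theta_m)-\Psi(\hat\theta_a)|$ satisfies $\E\Lambda\le n^{-1/2+o(1)}$.

Put $\hat h=\hat\theta_a^\top\psi$ and $\Delta=K_W(\hat h-h_m)$. For $q=\beta^\top\phi$, we have $\langle K_Zq,\Delta\rangle_a=\beta^\top\{\Psi(\theta_m)-\Psi(\hat\theta_a)\}$ and $\|q\|_\gamma=|\beta|$. Thus
\begin{equation}\label{eq:critic}
|\langle K_Zq,\Delta\rangle_a|\le\|q\|_\gamma\Lambda\qquad\text{for all }q\in\Pc_m .
\end{equation}

\textit{Step II: the error of the functional.} Decompose
\[
\hat J_a-J_a=\hat\theta_a^\top(\E_n-\E)\psi(W)+\E K_W(h_m-h_0)(U)+\langle\omega_a,\Delta\rangle_a .
\]
The expected absolute value of the first term is at most $B_nC^{m+1}n^{-1/2}$, and \eqref{eq:hm} bounds the second. Both are $n^{-1/2+o(1)}$.

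For the third term, fix $r>\max(\rho_a,2)$ if $\rho_a<\infty$. Otherwise take $r=\infty$, with $1/r=0$. In either case,
\begin{equation}\label{eq:ttail}
\Big(\sum_{l\ge k}t_l^2\Big)^{1/2}\le C^{k+1}(k!)^{-1/r}\qquad(k\ge0),
\end{equation}
by Lemma~\ref{lem:exp}(1) or because $\omega_a$ is bounded. Let $j$ be the least integer with $(j!)^2\ge n$. Then $j\le m$ and $j!=n^{1/2+o(1)}$.

For $k\le j$, Lemma~\ref{lem:proxy}(2) gives $P_k=K_Zq$ for some $q\in\Pc_m$ with $\|q\|_\gamma\le C^{k+1}\sqrt{k!}\,t_k$. By \eqref{eq:critic} and \eqref{eq:ttail},
\[
\Big|\Big\langle\sum_{k\le j}P_k,\Delta\Big\rangle_a\Big|\le\Lambda\sum_{k\le j}C^{k+1}(k!)^{1/2-1/r}\le C^{j+1}(j!)^{1/2-1/r}\Lambda .
\]
Next, $\|(\hat h-h_m)(W)\|_2\le C^{m+1}B_n$. By Lemma~\ref{lem:proxy}(1), $\Delta$ is within $C^{m+1}B_n(j!)^{-1/2}$ of an element of $\Pc_j$, uniformly on $\Uc$. The function $\sum_{k>j}P_k$ is orthogonal to $\Pc_j$, so \eqref{eq:ttail} gives
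\[
\Big|\Big\langle\sum_{k>j}P_k,\Delta\Big\rangle_a\Big|\le C^{m+1}B_n(j!)^{-1/2-1/r}.
\]
Both bounds have expectation at most $n^{-1/4-1/(2r)+o(1)}$, uniformly over $\Mc$. Letting $r$ decrease to $\max(\rho_a,2)$ when $\rho_a<\infty$ proves the upper bound.

\textit{Step III: a perturbation of degree $j$.} Take $j\ge1$ with $t_j>0$ and put $P=P_j/t_j$. Let $g(z,w)=\E[P(U)\mid A=a,Z=z,W=w]$. Then $\chi(P)^2=\langle P,K_{ZW}g\rangle_a$. Since $f(a\mid u)$ is bounded below, $\|g(Z_a,W)\|_2\le C\chi(P)$. Apply Lemma~\ref{lem:proxy}(1) with degree $j-1$, and use $P\perp\Pc_{j-1}$ and $\|P\|_a=1$. This gives $\chi(P)^2\le C^{j}\{(j-1)!\}^{-1/2}\chi(P)$, and hence
\begin{equation}\label{eq:chiP}
\chi(P)\le C^{j+1}(j!)^{-1/2}.
\end{equation}

Let $g^\flat$ be given by Lemma~\ref{lem:proxy}(3) for $P$ and the proxy $W$. Set
\[
\lambda=C_1^{-j-1}(j!)^{-1/2},\qquad h=\lambda g^\flat,\qquad \sigma(u,w)=K_Wh(u).
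\]
Then $\sup_{\Uc}|\sigma-\lambda P|\le\lambda C^{j+1}/j!$. For a large enough constant $C_1$, we have $|h|\le1$ and $|\sigma|\le1$, and \eqref{eq:chiP} gives $\chi(\sigma)\le1/j!$. Moreover $\E P(U)=\langle P,\omega_a\rangle_a=t_j$, so
\[
\E\sigma\ge\lambda\,(t_j-C^{j+1}/j!).
\]
Fix $r>2$. By Lemma~\ref{lem:two}, for all large $j$ with $t_j\ge(j!)^{-1/r}$ and all $n\le(j!)^2$,
\begin{equation}\label{eq:lower}
\min\{R_n(J_a),R_n(J)\}\ge C^{-j}(j!)^{-1/2-1/r}.
\end{equation}

\textit{Step IV: the exponent.} Lemma~\ref{lem:two} with the constant $\sigma=n^{-1/2}$ gives
\begin{equation}\label{eq:param}
\min\{R_n(J_a),R_n(J)\}\ge n^{-1/2}/6\qquad\text{for all }n .
\end{equation}
If $\rho_a>2$, fix $r\in(2,\rho_a)$. By Lemma~\ref{lem:exp}(2), inequality \eqref{eq:lower} holds for infinitely many $j$. At $n=(j!)^2$, its right side is $n^{-1/4-1/(2r)-o(1)}$. Let $r$ increase to $\rho_a$. Together with \eqref{eq:param}, this shows in all cases that
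\begin{equation}\label{eq:kupper}
\kappa(J_a)\le\kappa_{\rho_a}\qquad\text{and}\qquad\kappa(J)\le\kappa_{\rho_a}.
\end{equation}
The first inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
\textit{Step I: the orders.} If $d<\infty$, then $\omega_a=1+e^{\pm\ell}$ shows that $\rho_0,\rho_1\le d$. Conversely, suppose $\rho_0$ and $\rho_1$ are both finite. Let $F_0,F_1$ be the entire extensions of $\omega_0,\omega_1$, which are unique by (F1). By \eqref{eq:unit} and (F1), $(F_0-1)(F_1-1)=1$ on $\Cx^p$. So each $F_a-1$ is zero-free. By (F2), it is the exponential of a polynomial of degree at most $\rho_a$. This polynomial can be taken real, and it then agrees almost surely with $\pm\ell$. Hence $d\le\min(\rho_0,\rho_1)$. We conclude that $\max(\rho_0,\rho_1)=d$, and that $\rho_0=\rho_1=d$ when $d<\infty$.

\textit{Step II: the exponent.} Since $\kappa_r$ is nonincreasing in $r$, Theorem~\ref{thm:arm} and the triangle inequality give $\sup_{\Mc}\E|\hat J-J|\le n^{-\kappa_d+o(1)}$. The second inequality in \eqref{eq:kupper}, applied to both arms, gives $\kappa(J)\le\kappa_d$.

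\textit{Step III: the full sequence.} For $d\le2$, the lower bound is \eqref{eq:param}. For $3\le d<\infty$, fix $r\in(2,d)$ and $\delta\in(0,1)$. Given a large $n$, let $k$ be the least integer with $(k!)^2\ge n$, and choose $j\in(k,(1+\delta)k]$ as in Lemma~\ref{lem:exp}(3). Then $n\le(j!)^2$, $j!\le n^{(1+\delta)/2+o(1)}$ and $C^j=n^{o(1)}$. By \eqref{eq:lower},
\[
R_n(J)\ge n^{-(1+\delta)\{1/4+1/(2r)\}-o(1)} .
\]
Let $\delta$ decrease to zero and $r$ increase to $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rootn}]
Theorem~\ref{thm:gauss} gives the equivalence of (ii) and (iii). Suppose they hold, and take $q_0$ from statement 2 of that theorem. The estimator $\E_n[(2A-1)q_0(Z,A)Y]$ is unbiased for $J$. Its variance is $O(1/n)$ uniformly over $\Mc$, because
\[
\E[I_aq_0^2Y^2]=\E\big[\E[I_aq_0^2\mid U]\,\E[Y(a)^2\mid U]\big]\le C .
\]
This proves (i).

Now assume (i), and fix $a$. Let $\mathcal V$ be the space of real-valued finite linear combinations of the functions $\exp(is^\top u+it^\top w)$, with $s,t$ real. For $\sigma\in\mathcal V$, the function $\E[\sigma\mid U=u]$ is a finite combination of terms $\exp(is'^\top u)$. Since $\alpha_W^\top$ is surjective, each such term is a multiple of $\E[\exp(it'^\top W)\mid U=u]$ for some $t'$. Hence $\E[\sigma\mid U]=\E[h(W)\mid U]$ for a bounded real function $h$.

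Fix $\sigma\in\mathcal V$ and $\eta>0$. For large $n$, Lemma~\ref{lem:two} applies to $\sigma/[\sqrt n\{\chi(\sigma)+\eta\}]$ and gives
\[
|\E\sigma|\le6\sqrt n\,R_n(J)\{\chi(\sigma)+\eta\}.
\]
By (i), $|\E\sigma|\le C\chi(\sigma)$ for all $\sigma\in\mathcal V$. The Riesz representation theorem then yields $g$ with $\E[I_ag(Z,W)^2]<\infty$ and $\E\sigma=\E[I_ag(Z,W)\sigma(U,W)]$ for all $\sigma\in\mathcal V$. By uniqueness of Fourier transforms,
\[
\E[I_ag(Z,W)\mid U,W]=1 .
\]
We have $W\perp(A,Z)\mid U$. Also, the density of $W$ given $U=u$ is bounded below, uniformly in $u\in\Uc$, by a positive function of $w$. By Fubini's theorem, Lebesgue almost every $w$ therefore satisfies both $\E[I_ag(Z,w)^2]<\infty$ and $\E[I_ag(Z,w)\mid U]=1$ almost surely. Choose such a $w$ and put $q_0(z,a)=g(z,w)$. Doing this in both arms gives $q_0\in\Qb_0$.
\end{proof}

\end{document}
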